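# Deterministic Nyström Preconditioning from an Optimal Number of Matrix Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ positive semidefinite matrix whose entries can be evaluated individually, and let $d$ be its effective dimension at a regularization level $\mu>0$. This paper gives a deterministic algorithm that selects at most $3d$ columns whose Nyström approximation has spectral error at most $\mu$. The algorithm is not told $d$. It reads $O(n(1+d))$ entries and performs $O(n(1+d)^2)$ operations in exact arithmetic. For every input, the resulting preconditioner reduces the condition number of $A+\mu I$ to at most 2. The entry count is optimal in the worst case up to a constant factor. For $d=O(\sqrt n)$, a known lower bound shows that randomized algorithms need as many entries to reach the same spectral error. The method also gives relative-error approximations in the trace norm and relative-error estimates of $d$, and it answers a question of Bhattacharjee et al. on deterministic spectral approximation. In the Frobenius norm, by contrast, randomness provably helps, and we determine the deterministic cost for fixed accuracy and rank up to a small multiple of $n$.

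## 1. Motivation

In their study of deterministic algorithms for linear algebra, Bhattacharjee, Dexter, Musco, Ray, Sachdeva, and Woodruff [3] consider the Nyström method and conclude that

> "derandomizing such a column-sampling-based approach seems difficult."

The obstacle is that a low-rank approximation should be built from a small fraction of the matrix. If that fraction is chosen deterministically, an adversary can try to hide a large eigenvalue in the rest.

The same issue arises in preconditioning. Frangella, Tropp, and Udell [13] proved that a Gaussian Nyström approximation is an excellent preconditioner once its rank is comparable to the effective dimension. A Gaussian sketch touches every entry, so their kernel experiments use sampled columns instead. They note two drawbacks of that choice: good sampling distributions can be costly to compute, and the outcome is less reliable [13, Sec. 2.2.3].

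This paper shows that randomness is unnecessary. A set of columns that always works can be found at the same asymptotic cost as forming the approximation from columns that were supplied for free.

### 1.1. The preconditioner

We wish to solve

$$(A+\mu I)x=b,\qquad A\in\mathbb R^{n\times n}\text{ positive semidefinite (psd)},\quad \mu>0. \tag{1.1}$$

We assume access to individual entries of $A$, as is natural for kernel matrices. An index set $S$ determines a column Nyström approximation and a preconditioner:

$$A\langle S\rangle=A_{:,S}\,A_{S,S}^{\dagger}\,A_{S,:},\qquad P=A\langle S\rangle+\mu I. \tag{1.2}$$

This form of preconditioner is standard; see, for example, [11]. Our contribution is the choice of $S$.

The algorithm splits the indices into small groups and reads only the corresponding diagonal blocks of $A$. Each block receives an equal share of the regularization. Within each block, some indices are discarded and the others are reweighted. This process repeats until one block remains, and an elimination on that block determines $S$.

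### 1.2. Guarantees

The effective dimension is

$$d_{\rm eff}(\mu)=\operatorname{tr}\big(A(A+\mu I)^{-1}\big).$$

Throughout, $\omega\in(2,3]$ is a fixed number such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Classical multiplication corresponds to $\omega=3$.

**Theorem 1.1 (Deterministic Nyström approximation).** *Let $A$ be psd, let $\mu,\gamma>0$, and let $0<\delta\le1$. Put*

$$\ell_\star=(1+\gamma^{-1})\,d_{\rm eff}(\mu),\qquad k=(1+\ell_\star)/\delta^2 .$$

*Given $\mu,\gamma,\delta$ and entry access to $A$, the deterministic Algorithm 5.1 returns a set $S$ with*

$$|S|\le(1+\delta)\ell_\star,\qquad 0\preceq A-A\langle S\rangle\preceq\gamma\mu I .$$

*It reads $O(nk)$ entries, including the selected columns, and performs $O(nk^{\omega-1})$ operations in exact arithmetic.*

The quantity $\ell_\star$ appears in [13, Lemma 5.4] as a bound on the number of eigenvalues above $\gamma\mu$. It cannot be improved even for unrestricted low-rank approximations. Indeed, if the nonzero spectrum consists of $m$ copies of $\lambda>\gamma\mu$, then rank $m$ is necessary, while $\ell_\star\to m$ as $\lambda\downarrow\gamma\mu$.

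**Corollary 1.2 (Deterministic Nyström PCG).** *Take $\gamma=1$ and $\delta=1/2$. Then $|S|\le3d_{\rm eff}(\mu)$ and*

$$\kappa_2\big(P^{-1/2}(A+\mu I)P^{-1/2}\big)\le2 .$$

*Preconditioned conjugate gradients (PCG), started at zero, has relative error at most $2(0.18)^t$ in the $(A+\mu I)$-norm after $t$ steps. Thus (1.1) can be solved deterministically to relative error $\varepsilon\in(0,1)$ in*

$$O\big(n^2\log(2/\varepsilon)+n(1+d_{\rm eff}(\mu))^{\omega-1}\big)\quad\text{operations.}$$

For comparison, [13] uses $2\lceil1.5\,d_{\rm eff}(\mu)\rceil+1$ products with Gaussian vectors and bounds the expected condition number by 28.

### 1.3. Example: Kernel ridge regression

Suppose that $A$ is a kernel matrix and that $d=d_{\rm eff}(\mu)\ge1$. In classical arithmetic, the Gaussian preconditioner requires $n^2$ kernel evaluations and $O(n^2d)$ operations. Ours requires $O(nd)$ evaluations and $O(nd^2)$ operations.

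When moderate accuracy suffices, the PCG iteration can be skipped. With $O(nd/\varepsilon)$ kernel evaluations in total, we obtain the regression coefficients to relative error $\varepsilon$ (Corollary 6.2). This matches the lower bound of Fernández, Woodruff, and Yasuda [12], which holds even for randomized algorithms when $d/\varepsilon=O(\sqrt n)$.

### 1.4. Comparison to prior work

The table lists methods that attain spectral error $O(\mu)$ for a dense psd matrix with $d=d_{\rm eff}(\mu)\ge2$.

| Method | Deterministic | Rank | Entries read |
|---|---|---|---|
| Gaussian Nyström [13] | no | $O(d)$ | $n^2$ |
| Recursive ridge leverage sampling [15] | no | $O(d\log d)$ | $O(nd\log d)$ |
| Barrier selection [2, 8] | yes | $O(d)$ | $n^2$ |
| Expander sparsification [3], entries bounded by 1 | yes | not low rank | $O(n(n/\mu)^2)$ |
| This paper | yes | $O(d)$ | $O(nd)$ |

The closest deterministic result is [3]. It approximates a psd matrix with bounded entries to spectral error $\varepsilon n$ from $O(n/\varepsilon^2)$ entries. Its authors ask whether $O(n/\varepsilon)$ entries suffice, and they obtain this rate up to a logarithm when the entries lie in $\{-1,0,1\}$. Corollary 6.1 answers their question. Theorem 1.1 goes further, because it needs no bound on the entries and adapts to spectral decay.

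Randomly pivoted Cholesky [6] gives trace-norm guarantees from few entries but relies on random pivots. Derandomized volume sampling [14] reads the whole matrix. To our knowledge, Theorem 5.2 is the first deterministic trace-norm guarantee with factor $1+\varepsilon$ from a number of entries linear in $n$. Randomized multilevel solvers [9, 10] treat (1.1) in $\widetilde O(n^2+d^\omega)$ operations, so they remain faster than Corollary 1.2 when $d$ is very large.

Several ingredients come from earlier work.

- Repeated halving within small groups is a classical device for deterministic geometric sampling [5]. A randomized merging scheme for kernel matrices appears in [4].
- Lemma 3.1 adapts the online version, due to Cohen, Musco, and Pachocki [7], of the barrier method of Batson, Spielman, and Srivastava [2]. We add a trace constraint and apply conditional expectations [18].
- Algorithm 2.1 uses the elimination steps of a sampler for determinantal point processes [17], with an inflated kernel and a deterministic decision rule.

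The central new step is Proposition 4.1. It shows that blocks can be thinned without knowledge of one another while the *global* effective dimension stays almost unchanged.

### 1.5. Roadmap

Section 2 treats column selection for a fully known matrix. Section 3 explains how to thin one block, and Section 4 combines blocks. Section 5 proves the main theorem and gives a version with a prescribed rank. Section 6 contains applications and lower bounds. Technical proofs appear in Appendix A.

### 1.6. Notation

We write $\preceq$ for the Loewner order. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Eigenvalues of psd matrices are listed in decreasing order and padded with zeros, and $\lambda_j=\lambda_j(A)$. For psd $X$, put $d_\mu(X)=\operatorname{tr}(X(X+\mu I)^{-1})$. An operation is an exact real arithmetic operation, square root, or comparison. Implied constants depend only on $\omega$ unless indicated.

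## 2. The column Nyström approximation

### 2.1. Basic properties

Let $g_1,\dots,g_n$ be the columns of $A^{1/2}$. These vectors appear only in the analysis. The algorithms use their inner products $g_i^Tg_j=A_{ij}$. For weights $w\in\mathbb R_+^n$, define

$$H(w)=\sum_i w_i\,g_ig_i^T .$$

Thus $H(\mathbf 1)=A$. The nonzero eigenvalues of $H(w)$ coincide with those of the weighted principal submatrix

$$A[w]=\big(\sqrt{w_iw_j}\,A_{ij}\big)_{i,j\in\operatorname{supp}w}.$$

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{g_i:i\in S\}$. Then $A\langle S\rangle=A^{1/2}\Pi A^{1/2}$. Consequently $0\preceq A\langle S\rangle\preceq A$, and

$$\|A-A\langle S\rangle\|=\max\{x^TAx:\ \|x\|\le1,\ x\perp g_i\text{ for all }i\in S\}. \tag{2.1}$$

**Lemma 2.1 (Effective dimension).** *Let $X,X'$ be psd, and put $Z_X=\mu^2(X+\mu I)^{-2}$.*

1. *The function $d_\mu$ is concave, and $d_\mu(X')\le d_\mu(X)+\mu^{-1}\operatorname{tr}(Z_X(X'-X))$.*
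2. *The function $\mu\mapsto\mu\,d_\mu(X)$ is nondecreasing.*
3. *If $X=X_1+\dots+X_q$ with psd summands, then $q^{-1}\sum_jd_{\mu/q}(X_j)\le d_\mu(X)$.*
4. *We have $\operatorname{tr}(Z_XX)+\mu\operatorname{tr}(I-Z_X)\le3\mu\,d_\mu(X)$.*

*Proof.* Write $d_\mu(X)=\operatorname{tr}(I-\mu(X+\mu I)^{-1})$. The trace of the inverse is convex, so $d_\mu$ is concave, and its gradient is $Z_X/\mu$. Item 2 holds for each eigenvalue separately. Item 3 is Jensen's inequality, because $d_{\mu/q}(X_j)=d_\mu(qX_j)$. For item 4, an eigenvalue $x$ contributes $\mu y(3-2y)$ to the left side, where $y=x/(x+\mu)$. ∎

### 2.2. Selecting columns from a known matrix

**Algorithm 2.1: Select$(M,\mu,\gamma)$**, for a psd matrix $M\in\mathbb R^{m\times m}$.

1. Set $C=(1+\gamma^{-1})M(M+\mu I)^{-1}$ and $S=\emptyset$.
2. For $i=1,\dots,m$, let $c=C_{:,i}$ and $a=c_i$.
   - If $a>0$ and $\sum_{j\ge i}c_j^2\ge a$, add $i$ to $S$ and set $C\leftarrow C-cc^T/a$.
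   - Otherwise, set $C\leftarrow C+cc^T/(1-a)$.
3. Return $S$.

**Proposition 2.2 (Selection).** *Let $M$ be the Gram matrix of $v_1,\dots,v_m$, and let $H=\sum_iv_iv_i^T$. Algorithm 2.1 returns a set $S$ with $|S|\le(1+\gamma^{-1})d_\mu(H)$. The selected vectors are linearly independent, and*

$$x^THx\le\gamma\mu\|x\|^2\quad\text{whenever }x\perp v_i\text{ for all }i\in S .$$

*The algorithm can be implemented in $O(m^\omega)$ operations.*

See Appendix A.1 for the proof. By (2.1), the choice $M=A$ already gives the error bound of Theorem 1.1, but it reads all $n^2$ entries.

### 2.3. Diagonal blocks versus columns

Pivoted Cholesky methods inspect the diagonal and a sequence of complete columns. No deterministic method of this kind can prove Theorem 1.1. If it inspects at most $n/2$ columns of the identity, we may fill the principal block on the remaining indices with ones without changing anything it has seen. Both matrices have effective dimension at most 10 at $\mu=n/10$, yet they differ by at least $n/2-1$ in norm.

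Diagonal blocks avoid this difficulty. If the indices are divided into $q$ groups, then any set of more than $q$ indices contains a pair whose entry has been read. The next two sections develop a version of this observation for arbitrary psd matrices.

## 3. Reweighting one block

**Lemma 3.1 (Reweighting).** *Let $H=\sum_{i=1}^mv_iv_i^T$, let $\nu>0$, and let $0<\varepsilon\le1$. Put $R=H+\nu I$ and $d=d_\nu(H)$. From the Gram matrix of the $v_i$, a deterministic algorithm computes, in $O(m^\omega)$ operations, numbers $s_i\ge0$ of which at most $(8d+2)/\varepsilon^2$ are nonzero. The change $\Delta=\sum_i(s_i-1)v_iv_i^T$ satisfies*

$$-2\varepsilon R\preceq\Delta\preceq2\varepsilon R,\qquad |\operatorname{tr}(R^{-1}\Delta)|\le2\varepsilon d. \tag{3.1}$$

The proof is in Appendix A.2.

The first condition in (3.1) permits an error of order $\varepsilon\nu$ in every direction. By itself it does not control the effective dimension, which sums over all directions. The trace condition supplies that control. Although it refers only to the block's own matrix $R$, it yields a bound against test matrices that the block never sees.

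**Lemma 3.2 (Transfer).** *If (3.1) holds, then every matrix $0\preceq Z\preceq I$ satisfies*

$$|\operatorname{tr}(Z\Delta)|\le2\varepsilon\big[\nu d+\operatorname{tr}(ZH)+\nu\operatorname{tr}(I-Z)\big].$$

*Proof.* Put $F=R^{-1/2}\Delta R^{-1/2}$, so that $\|F\|\le2\varepsilon$ and $|\operatorname{tr}F|\le2\varepsilon d$. Then

$$\operatorname{tr}(Z\Delta)=\nu\operatorname{tr}F+\operatorname{tr}\big(F\,(R^{1/2}ZR^{1/2}-\nu I)\big).$$

The symmetric matrices $R^{1/2}ZR^{1/2}$ and $Z^{1/2}RZ^{1/2}$ have the same eigenvalues. Hence

$$\|R^{1/2}ZR^{1/2}-\nu I\|_*=\|Z^{1/2}HZ^{1/2}-\nu(I-Z)\|_*\le\operatorname{tr}(ZH)+\nu\operatorname{tr}(I-Z).$$

Duality between the spectral and nuclear norms completes the proof. ∎

## 4. Compressing a matrix from its diagonal blocks

### 4.1. Overview

Let $w$ be a weight vector with $m\ge1$ nonzero entries. A **round** with level $\mu_0$, block size $\beta$, and accuracy $\varepsilon$ consists of three steps.

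1. Split $\operatorname{supp}w$ into $q=\lceil m/\beta\rceil$ groups of at most $\beta$ indices.
2. In each group $B$, apply Lemma 3.1 to the vectors $\sqrt{w_i}\,g_i$, $i\in B$, with $\nu=\mu_0/q$.
3. Set $w_i'=s_iw_i$ on $\operatorname{supp}w$, and $w_i'=0$ elsewhere.

The required Gram matrices are diagonal blocks of $A[w]$. For $\beta\le m$, a round reads at most $m\beta$ entries and performs $O(m\beta^{\omega-1})$ operations.

The following algorithm repeats rounds and finds an adequate block size by doubling. Later rounds involve fewer indices, so they can afford higher accuracy.

**Algorithm 4.1: Compress$(A,\mu_0,\delta)$.**

1. Set $w=\mathbf 1$ and $\eta=\delta/48$.
2. For stages $t=1,2,\dots$, put $\varepsilon_t=\eta/t^2$ and $m=|\operatorname{supp}w|$. Try $\beta=1,2,4,\dots$ as follows.
   - If $\beta\ge m$, go to step 3.
   - Otherwise, compute $w'$ from $w$ by a round with parameters $(\mu_0,\beta,\varepsilon_t)$.
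   - If $|\operatorname{supp}w'|\le m/2$, accept $w\leftarrow w'$ and start the next stage. If not, discard $w'$.
3. If $m>0$, update $w$ by one round with parameters $(\mu_0,m,\eta)$. Return $w$.

### 4.2. Guarantees

**Proposition 4.1 (One round).** *Let $0<\varepsilon\le1/8$. Write $H=H(w)$ and $H'=H(w')$ for the matrices before and after a round. Then*

$$|\operatorname{supp}w'|\le q\,\big(8d_{\mu_0}(H)+2\big)/\varepsilon^2. \tag{4.1}$$

*Moreover, for every $\mu\ge\mu_0$,*

$$(1-2\varepsilon)(H+\mu I)\preceq H'+\mu I\preceq(1+2\varepsilon)(H+\mu I), \tag{4.2}$$

$$(1-8\varepsilon)\,d_\mu(H)\le d_\mu(H')\le(1+8\varepsilon)\,d_\mu(H). \tag{4.3}$$

*Proof.* Let $H_B=\sum_{i\in B}w_ig_ig_i^T$ and $d_B=d_\nu(H_B)$. Lemma 2.1(3) gives $\sum_Bd_B\le q\,d_{\mu_0}(H)$, and (4.1) follows from Lemma 3.1.

Put $\Delta=H'-H$. Summing (3.1) over the groups and using $q\nu=\mu_0$, we obtain $\pm\Delta\preceq2\varepsilon(H+\mu_0I)$. This implies (4.2).

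For (4.3), abbreviate $d=d_\mu(H)$ and $d'=d_\mu(H')$. By Lemma 2.1(2),

$$\nu\sum_Bd_B\le\mu_0\,d_{\mu_0}(H)\le\mu d.$$

Summing Lemma 3.2 over the groups therefore gives

$$|\operatorname{tr}(Z\Delta)|\le2\varepsilon\big[\mu d+\operatorname{tr}(ZH)+\mu\operatorname{tr}(I-Z)\big]\qquad(0\preceq Z\preceq I). \tag{4.4}$$

First take $Z=Z_H$. Items 1 and 4 of Lemma 2.1 yield $d'-d\le2\varepsilon(d+3d)$, which is the upper bound.

Next take $Z=Z_{H'}$, and put $D=|\operatorname{tr}(Z\Delta)|/\mu$. Item 1 gives $d-d'\le D$. Since $\operatorname{tr}(ZH)\le\operatorname{tr}(ZH')+\mu D$, inequality (4.4) and item 4 give $D\le2\varepsilon(d+3d'+D)$. Hence

$$(1-2\varepsilon)(d-d')\le2\varepsilon d+6\varepsilon d'.$$

Rearranging, $d'\ge\frac{1-4\varepsilon}{1+4\varepsilon}\,d\ge(1-8\varepsilon)d$. ∎

**Theorem 4.2 (Deterministic compression).** *Let $A$ be psd, $\mu_0>0$, and $0<\delta\le1$. Put $k=(1+d_{\rm eff}(\mu_0))/\delta^2$. Algorithm 4.1 reads $O(nk)$ entries, performs $O(nk^{\omega-1})$ operations, and returns weights $w$ with $O(k)$ nonzero entries. Simultaneously for all $\mu\ge\mu_0$,*

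$$(1-\delta)(A+\mu I)\preceq H(w)+\mu I\preceq(1+\delta)(A+\mu I), \tag{4.5}$$

$$(1-\delta)\,d_{\rm eff}(\mu)\le d_\mu(H(w))\le(1+\delta)\,d_{\rm eff}(\mu). \tag{4.6}$$

*Proof.* The accuracies of the accepted rounds, including the last, sum to at most $\eta(\pi^2/6+1)\le3\eta$. The products of the factors in (4.2) and (4.3) therefore lie between $1-24\eta\ge1-\delta$ and $e^{24\eta}\le1+\delta$. This proves (4.5) and (4.6) for the output and for every accepted intermediate weight vector.

Write $d=d_{\rm eff}(\mu_0)$. At the start of stage $t$, the support has size $m\le n2^{1-t}$, and $d_{\mu_0}(H(w))\le2d$. If $\beta<m$, then $q\le2m/\beta$, so (4.1) gives

$$|\operatorname{supp}w'|\le\frac{2m}{\beta}\cdot\frac{16d+2}{\varepsilon_t^2}.$$

The trial is accepted once $\beta\ge(64d+8)/\varepsilon_t^2$. Every block size considered in stage $t$ is therefore at most

$$\beta_t=128(1+d)/\varepsilon_t^2=O(kt^4).$$

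The trials of this stage read $O(m\beta_t)$ entries in total and take $O(m\beta_t^{\omega-1})$ operations. The algorithm reaches step 3 no later than the stage at which $m\le1$. If it does so during stage $t$, then $m\le\beta_t$, and step 3 obeys the same cost bounds.

Since $\sum_t2^{-t}t^8<\infty$, summing over the stages gives the stated costs. Finally, (4.1) with $q=1$ bounds the output support by $(16d+2)/\eta^2=O(k)$. ∎

## 5. Deterministic Nyström preconditioned conjugate gradients

### 5.1. The algorithm

**Algorithm 5.1: Deterministic Nyström approximation.**

1. Set $\mu_0=\min\{1,\gamma\}\mu$, $\ \rho=\delta/5$, and $\gamma'=(1-2\rho)\gamma$.
2. Compute $w=\text{Compress}(A,\mu_0,\rho)$.
3. Compute $S=\text{Select}(A[w],\mu,\gamma')$, viewed as a subset of $\operatorname{supp}w$.
4. Return $S$ and the columns $Y=A_{:,S}$.

The matrix $A_{S,S}$ is invertible by Proposition 2.2. The Woodbury identity gives

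$$P^{-1}=\mu^{-1}\big[I-Y(\mu A_{S,S}+Y^TY)^{-1}Y^T\big]. \tag{5.1}$$

This formula takes $O(n|S|^{\omega-1})$ operations to prepare and $O(n(1+|S|))$ operations to apply.

### 5.2. Analysis

*Proof of Theorem 1.1.* Lemma 2.1(2) gives $d_{\rm eff}(\mu_0)\le(\mu/\mu_0)d_{\rm eff}(\mu)\le\ell_\star$. By Theorem 4.2, step 2 has the stated cost and leaves $m=O(k)$ indices. Since $m\le n$, step 3 reads $m^2=O(nk)$ entries and takes $O(m^\omega)=O(nk^{\omega-1})$ operations.

Apply Proposition 2.2 to the vectors $\sqrt{w_i}\,g_i$. Together with (4.6), it yields

$$|S|\le(1+1/\gamma')(1+\rho)\,d_{\rm eff}(\mu)\le\frac{1+\rho}{1-2\rho}\,\ell_\star\le(1+\delta)\ell_\star .$$

In particular, step 4 reads $O(nk)$ entries.

Let $x$ be a unit vector orthogonal to all the selected $g_i$. Proposition 2.2 gives $x^TH(w)x\le\gamma'\mu$. Using (4.5) at level $\mu_0\le\gamma\mu$, we find

$$x^TAx\le\frac{\gamma'\mu+\mu_0}{1-\rho}-\mu_0=\frac{\gamma'\mu+\rho\mu_0}{1-\rho}\le\gamma\mu .$$

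The error bound follows from (2.1). ∎

*Proof of Corollary 1.2.* Theorem 1.1 gives $P\preceq A+\mu I\preceq P+\mu I\preceq2P$. The standard CG estimate [19, Thm. 38.5] bounds the relative energy error by $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^t$, where $\kappa$ is the preconditioned condition number. For $\kappa\le2$, the ratio is below $0.18$. By (5.1), each iteration costs $O(n^2)$ operations. ∎

### 5.3. Prescribing the rank

One may prefer to fix the number of columns and let the algorithm find the attainable accuracy.

**Theorem 5.2 (Fixed budget).** *Given an integer $k\ge1$ and entry access to a psd matrix $A$, a deterministic algorithm reads $O(nk)$ entries and returns a set $S$ with $|S|\le4k$ such that*

$$\|A-A\langle S\rangle\|\le2\mu\quad\text{for every }\mu>0\text{ with }d_{\rm eff}(\mu)\le k .$$

*Consequently, for all integers $0\le r<k$,*

$$\|A-A\langle S\rangle\|\le\frac2{k-r}\sum_{j>r}\lambda_j,\qquad \operatorname{tr}(A-A\langle S\rangle)\le\Big(1+\frac{2r}{k-r}\Big)\sum_{j>r}\lambda_j. \tag{5.2}$$

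The proof is in Appendix A.4. This variant solves one monotone scalar equation per round, so we state only its entry count.

For $r\ge1$ and $0<\varepsilon\le1$, the theorem comes within a factor $1+\varepsilon$ of the best rank-$r$ trace error, using $O(r/\varepsilon)$ columns and $O(nr/\varepsilon)$ entries.

## 6. Applications and lower bounds

### 6.1. Matrices with bounded entries

The following result answers the question raised in [3, Sec. 1.1.2].

**Corollary 6.1.** *Let $A$ be psd with $|A_{ij}|\le1$, and let $0<\varepsilon\le1$. A deterministic algorithm reads $O(n/\varepsilon)$ entries and returns at most $3/\varepsilon$ columns with $\|A-A\langle S\rangle\|\le\varepsilon n$. It performs $O(n/\varepsilon^{\omega-1})$ operations.*

*Proof.* We have $d_{\rm eff}(\varepsilon n)\le\operatorname{tr}(A)/(\varepsilon n)\le1/\varepsilon$. Apply Theorem 1.1 with $\mu=\varepsilon n$, $\gamma=1$, and $\delta=1/2$. ∎

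### 6.2. Kernel ridge regression

**Corollary 6.2.** *Let $x_\star$ solve (1.1), and let $0<\varepsilon\le1$. A deterministic algorithm reads $O(n(1+d_{\rm eff}(\mu)/\varepsilon))$ entries and returns $\hat x$ with $\|\hat x-x_\star\|\le\varepsilon\|x_\star\|$.*

*Proof.* Apply Theorem 1.1 with $\gamma=\varepsilon$ and $\delta=1$, and put $\hat x=P^{-1}b$. As in [13, 15], we have $\hat x-x_\star=P^{-1}(A-A\langle S\rangle)x_\star$. Now use $\|P^{-1}\|\le1/\mu$. ∎

The matching lower bound is [12, Thm. 3.3]. For $0<\varepsilon<1/2$ and $(k/\varepsilon)^2=O(n)$, it provides instances with $d_{\rm eff}(\mu)=\Theta(k)$. On these instances, any randomized algorithm that attains relative error $\varepsilon/100$ with probability $2/3$ reads $\Omega(nk/\varepsilon)$ entries.

Now fix $\varepsilon$. An approximation of $A$ with spectral error a small constant times $\mu$ solves that regression problem. By Lemma 2.1(2), the effective dimension at this smaller level is still $\Theta(k)$. Thus, in this range, randomization cannot improve the order of the entry count for spectral approximation either.

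### 6.3. Effective dimension and log-determinant

**Corollary 6.3.** *Let $A$ be psd, $\mu_0>0$, and $0<\delta\le1$. From $O(n(1+d_{\rm eff}(\mu_0))/\delta^2)$ entries, one can deterministically estimate both $d_{\rm eff}(\mu)$ and $\log\det(I+A/\mu)$ to relative error $\delta$, simultaneously for all $\mu\ge\mu_0$.*

*Proof.* Evaluate both quantities for the matrix $A[w]$ from Theorem 4.2. Use (4.6) and the identity $\log\det(I+X/\mu)=\int_\mu^\infty d_t(X)\,t^{-1}dt$. ∎

### 6.4. Limits of deterministic algorithms

The next lemma extends the use of Turán's theorem in [3, Thm. 10] to several hidden blocks.

**Lemma 6.4 (Hidden blocks).** *Let $r,s$ be positive integers with $rs\le n/4$. Suppose a deterministic algorithm reads at most $n^2/(16s)$ entries on input $I$. Then it gives the same output on some psd matrix $A'$ obtained from $I$ by filling $r$ disjoint $s\times s$ principal blocks with ones.*

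*Proof.* The off-diagonal entries read form a graph with $Q\le n^2/(16s)$ edges. By Turán's theorem, any $N\ge n/2$ vertices contain an independent set of size at least

$$\frac{N^2}{2Q+N}\ge\frac{n^2}{8Q+2n}\ge s.$$

Remove $r$ independent sets of size $s$ in succession, and fill the corresponding blocks. No entry that was read has changed. ∎

**Proposition 6.5 (The entry count is optimal).** *Fix $\mu>0$, and suppose that $d=d_\mu(I)=n/(1+\mu)$ is at least 12. Consider a deterministic algorithm that performs one of the following tasks for every psd matrix $A$:*

1. *return a matrix within spectral distance $\mu$ of $A$;*
2. *return a positive definite preconditioner that gives $A+\mu I$ condition number at most 2.*

*Then it reads more than $nd/48$ entries on input $I$.*

*Proof.* Let $s=\lfloor3\mu\rfloor+2$, so that $s\le3(1+\mu)\le n/4$. If the claim fails, Lemma 6.4 applies with $r=1$. Since $\|A'-I\|=s-1>2\mu$, no matrix is within $\mu$ of both inputs.

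For the second task, success on $I$ forces $\kappa_2(P)\le2$. Success on $A'$ then forces $\kappa_2(A'+\mu I)\le4$. However, this condition number equals $(s+\mu)/\mu>4$. ∎

In the Frobenius norm, randomized algorithms attain any fixed approximation factor above one from $\widetilde O(nr)$ entries [1, 16]. Here randomness gives a polynomial advantage, and Theorem 5.2 attains the best deterministic rate.

**Theorem 6.6 (Frobenius norm).** *Fix $K>1$, and let $1\le r\le n/(8K+12)^2$. Consider the task of returning, for every psd matrix $A$, a matrix $B$ of rank at most $r$ with*

$$\|A-B\|_F\le K\Big(\sum_{j>r}\lambda_j^2\Big)^{1/2}.$$

*The number of entries that a deterministic algorithm needs in the worst case is $\Theta_K(n^{3/2}r^{1/2})$.*

See Appendix A.5 for the proof.

## 7. Conclusion

With access to matrix entries, the effective dimension governs the cost of Nyström preconditioning even for deterministic algorithms. Diagonal blocks contain enough information to choose the columns, because local reweighting can preserve the global effective dimension.

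These results concern exact arithmetic. The constants in the cost analysis are large, and we have not tested the algorithm numerically. Its behavior in floating-point arithmetic remains open. So does the existence of a deterministic solver that matches the randomized running time $\widetilde O(n^2+d_{\rm eff}(\mu)^\omega)$.

## Appendix A. Proofs of the remaining results

### A.1. Proof of Proposition 2.2

Put $\theta=\gamma/(1+\gamma)$. Let $S_i$ be the selected set after step $i$, and define

$$L_i=\{v_j:j\in S_i\}^\perp,\qquad X_i=\theta(H+\mu I)-\sum_{j\le i}v_jv_j^T .$$

We maintain the invariant that the quadratic form $X_i$ is positive definite on $L_i$. Define $Y_i=U(U^TX_iU)^{-1}U^T$, where the columns of $U$ form a basis of $L_i$. This psd matrix does not depend on the basis, and we take it to be zero if $L_i=\{0\}$.

At step $i$, write $Y=Y_{i-1}$, $v=v_i$, and $a=v^TYv$. Choose the basis $U$ of $L_{i-1}$ so that $U^TX_{i-1}U=I$, and put $u=U^Tv$. Then $Y=UU^T$ and $a=\|u\|^2$. There are two moves.

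- **Skip**, available when $a<1$. In these coordinates the form becomes $I-uu^T\succ0$. Hence $Y_i=Y+Yvv^TY/(1-a)$.
- **Select**, available when $a>0$. The subspace shrinks to $u^\perp$, where the form is still the identity. Hence $Y_i=Y-Yvv^TY/a$. Since $u\ne0$, the vector $v$ is independent of those selected earlier.

Let $V=[v_1,\dots,v_m]$. We have $V^TY_0V=\theta^{-1}M(M+\mu I)^{-1}$, so the matrix $C$ in Algorithm 2.1 equals $V^TY_iV$ after step $i$. Define

$$\Phi_i=|S_i|+\sum_{j>i}v_j^TY_iv_j,\qquad \sigma=\sum_{j>i}(v_j^TYv)^2 .$$

The two moves change the potential by

$$\Phi_i-\Phi_{i-1}=\frac{\sigma+a^2-a}{1-a}\quad\text{(skip)},\qquad \Phi_i-\Phi_{i-1}=\frac{a-a^2-\sigma}{a}\quad\text{(select)}.$$

The algorithm selects exactly when $a>0$ and $a^2+\sigma\ge a$. In that case the move is available and does not increase the potential. Otherwise, either $a=0$, which forces $\sigma=0$, or $a^2+\sigma<a$, which forces $a<1$. In both cases skipping is available and does not increase the potential. Therefore

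$$|S|=\Phi_m\le\Phi_0=d_\mu(H)/\theta .$$

At the end, $X_m=\theta\mu I-(1-\theta)H$ is positive definite on $L_m$. Since $\theta/(1-\theta)=\gamma$, the error bound follows. The operation count is proved in Appendix A.3. ∎

### A.2. Proof of Lemma 3.1

Give weight zero to any zero vectors and remove them. If no vectors remain, we are done. Otherwise, the numbers $\tau_j=v_j^TR^{-1}v_j$ are positive and sum to $d$.

We choose $s_1,s_2,\dots$ in order. After $i$ choices, define

$$X_i^\pm=\varepsilon R+\sum_{j\le i}\big(\varepsilon\pm(s_j-1)\big)v_jv_j^T,\qquad T_i=\sum_{j\le i}(s_j-1)\tau_j .$$

Both matrices $X_i^\pm$ will remain positive definite. Also define

$$\pi_i(j)=\frac2\varepsilon\,v_j^T\big[(X_i^+)^{-1}+(X_i^-)^{-1}\big]v_j+\frac{\tau_j}{\varepsilon^2d},$$

$$N_i=\#\{j\le i:s_j\ne0\}+\sum_{j>i}\pi_i(j),\qquad Q_i=T_i^2+\varepsilon^2d\sum_{j>i}\tau_j .$$

Initially, $N_0=(4d+1)/\varepsilon^2$ and $Q_0=\varepsilon^2d^2$. The potential is

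$$\Psi_i=N_i/N_0+Q_i/Q_0,\qquad\Psi_0=2.$$

At step $i$, let $p=\pi_{i-1}(i)>0$. We show that $s_i$ can be chosen so that $\Psi_i\le\Psi_{i-1}$.

**Case $p\ge1$.** Set $s_i=1$. Both matrices $X^\pm$ increase, so every $\pi(j)$ decreases or stays fixed. The count of nonzero weights rises by $1\le p$, and $T$ is unchanged. Hence $\Psi_i\le\Psi_{i-1}$.

**Case $p<1$.** For the analysis only, let $s_i=1/p$ with probability $p$ and $s_i=0$ otherwise. Fix a sign, and write

$$X=X_{i-1}^\pm,\qquad a=v_i^TX^{-1}v_i,\qquad c=\varepsilon\pm(s_i-1).$$

The definition of $p$ gives $a\le\varepsilon p/2$. Both outcomes satisfy $c\ge-1/p$, so $1+ca\ge1/2$. Thus $X_i^\pm\succ0$ for both outcomes, and

$$(X_i^\pm)^{-1}=X^{-1}-\frac{c}{1+ca}\,X^{-1}v_iv_i^TX^{-1}. \tag{A.1}$$

We have $\mathbb Ec=\varepsilon$ and $\mathbb Ec^2=\varepsilon^2+1/p-1\le1/p$. Therefore

$$\mathbb E\frac c{1+ca}=\varepsilon-\mathbb E\frac{c^2a}{1+ca}\ge\varepsilon-\frac{2a}p\ge0 .$$

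By (A.1), $\mathbb E\pi_i(j)\le\pi_{i-1}(j)$ for all $j>i$. The count rises by $p$ in expectation, while the term $\pi_{i-1}(i)=p$ leaves the sum. So $\mathbb EN_i\le N_{i-1}$.

The definition of $p$ also gives $\tau_i\le\varepsilon^2dp$. Hence

$$\mathbb ET_i^2=T_{i-1}^2+(1/p-1)\tau_i^2\le T_{i-1}^2+\varepsilon^2d\,\tau_i,$$

and $\mathbb EQ_i\le Q_{i-1}$. It follows that one of the two values $s_i\in\{0,1/p\}$ gives $\Psi_i\le\Psi_{i-1}$. The algorithm evaluates both and keeps the one with the smaller potential.

**Conclusion.** At the end, $\Psi_m\le2$. The number of nonzero weights is therefore $N_m\le2N_0=(8d+2)/\varepsilon^2$. Likewise,

$$|\operatorname{tr}(R^{-1}\Delta)|=|T_m|\le\sqrt2\,\varepsilon d.$$

Finally, $X_m^\pm=\varepsilon(R+H)\pm\Delta\succ0$ and $H\preceq R$. This proves (3.1). The operation count is proved next. ∎

### A.3. Operation counts

Both procedures work with Gram matrices alone. Each starts by computing a matrix of the form $M(M+\nu I)^{-1}$, which takes $O(m^\omega)$ operations.

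The reweighting procedure stores $C^\pm=V^T(X^\pm)^{-1}V$, where $V=[v_1,\dots,v_m]$. Initially, $C^\pm=\varepsilon^{-1}M(M+\nu I)^{-1}$, which also supplies the numbers $\tau_j$. By (A.1), step $i$ changes each stored matrix by a scalar multiple of $cc^T$, where $c$ is its current $i$th column. The same is true in Algorithm 2.1.

In both procedures, the decision at step $i$ takes $O(m)$ operations once the current $i$th columns and the running scalars are known. Direct updating therefore costs $O(m^3)$ operations.

For the faster bound, delay the updates as in recursive Gaussian elimination. Suppose that $h$ consecutive columns have received all updates from earlier columns. Process the first half recursively. Apply its updates to the second half by one rectangular matrix product, at cost $O(mh^{\omega-1})$. Then process the second half recursively. The cost obeys

$$W(h)=2W(h/2)+O(mh^{\omega-1}),\qquad W(1)=O(m).$$

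Since $\omega>2$, we obtain $W(m)=O(m^\omega)$. ∎

### A.4. Proof of Theorem 5.2

We first record the case $\nu=0$ of Lemma 3.1. Restrict all matrices to the range of $H$, and put $d=\operatorname{rank}H$. The proof in Appendix A.2 applies unchanged and gives $\pm\Delta\preceq2\varepsilon H$. Consequently, a round at level zero satisfies (4.2) and (4.3) for every $\mu>0$, by monotonicity of eigenvalues.

**The algorithm.** Put $\eta=1/144$ and $\varepsilon_t=\eta/t^2$, which are the values in Algorithm 4.1 for $\delta=1/3$. Start from $w=\mathbf 1$. At stage $t$, use the block size

$$\beta_t=\lceil128(1+k)/\varepsilon_t^2\rceil .$$

Stop if the support size $m$ is at most $\beta_t$. Otherwise, form $q=\lceil m/\beta_t\rceil$ groups, read their diagonal blocks, and set

$$\mu_t=\inf\Big\{x>0:\ \frac1q\sum_Bd_{x/q}(H_B)\le2k\Big\}.$$

This number depends only on the entries just read. Perform a round at level $\mu_t$.

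The average block dimension at that level is at most $2k$. This holds by continuity if $\mu_t>0$, and by passing to the limit if $\mu_t=0$. The new support therefore has size at most $q(16k+2)/\varepsilon_t^2\le m/2$.

After stopping, read $A[w]$ and put $\mu'=\inf\{x>0:d_x(H(w))\le2k\}$. If $\mu'>0$, return $\text{Select}(A[w],\mu',1)$. If $\mu'=0$, then $\operatorname{rank}H(w)\le2k$, and we return the indices of a basis among the remaining vectors. In either case, $|S|\le4k$. The summation in the proof of Theorem 4.2 shows that $O(nk)$ entries are read.

**The error.** Fix $\mu>0$ with $d_{\rm eff}(\mu)\le k$. Suppose that all levels before stage $t$ were at most $\mu$. Then (4.3) applies at $\mu$ to all earlier rounds and gives $d_\mu(H(w))\le4k/3$. Lemma 2.1(3) now implies $\mu_t\le\mu$.

By induction, every level is at most $\mu$, and the same argument gives $\mu'\le\mu$. Thus (4.5) holds at $\mu$ with $\delta=1/3$. For a unit vector $x$ orthogonal to the selected vectors,

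$$x^TAx\le\tfrac32(\mu'+\mu)-\mu\le2\mu .$$

The first claim follows from (2.1).

Let $\tau=\sum_{j>r}\lambda_j$. Since $d_{\rm eff}(\mu)\le r+\tau/\mu$, every $\mu>\tau/(k-r)$ is admissible. This gives the first bound in (5.2). The error $E=A-A\langle S\rangle$ satisfies $0\preceq E\preceq A$, so $\operatorname{tr}E\le r\|E\|+\tau$. This gives the second. ∎

### A.5. Proof of Theorem 6.6

**Upper bound.** Put

$$\varepsilon=\min\{1,(K-1)/2\},\qquad s=\lceil r/\varepsilon\rceil,\qquad \tau=\Big(\sum_{j>r}\lambda_j^2\Big)^{1/2}.$$

Apply Theorem 5.2 with $k=r+\lceil2\sqrt{ns}/\varepsilon\rceil=O_K(\sqrt{nr})$, and read the selected columns. This takes $O_K(n^{3/2}r^{1/2})$ entries. By (5.2) and Cauchy–Schwarz, the spectral error $\theta=\|A-A\langle S\rangle\|$ is at most $\varepsilon\tau/\sqrt s$.

Let $B$ be the rank-$r$ spectral truncation of $A\langle S\rangle$. Then $0\preceq B\preceq A\langle S\rangle\preceq A$, and Weyl's inequalities give

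$$0\le\lambda_j(A-B)\le\min\{\theta+\lambda_{r+j},\ \lambda_j\}.$$

Use the first bound for $j\le s$ and the second for $j>s$. The triangle inequality yields

$$\|A-B\|_F\le\sqrt s\,\theta+\Big(\tau^2+\sum_{j=s+1}^{s+r}\lambda_j^2\Big)^{1/2}.$$

The last sum consists of the $r$ smallest of the $s$ numbers $\lambda_{r+1}^2,\dots,\lambda_{r+s}^2$. It is therefore at most $(r/s)\tau^2\le\varepsilon\tau^2$. Hence $\|A-B\|_F\le(1+2\varepsilon)\tau\le K\tau$.

**Lower bound.** Now let $s=\lceil(2K+2)\sqrt{n/r}\rceil$, so that $s\le(2K+3)\sqrt{n/r}$. The assumption on $r$ gives $rs\le n/4$.

Suppose that an algorithm reads at most $n^2/(16s)$ entries of $I$. By Lemma 6.4, it returns the same matrix $B$ on $I$ and on $A'$. Both inputs have optimal rank-$r$ error at most $\sqrt n$. Correctness on both would imply $\|A'-I\|_F\le2K\sqrt n$. However,

$$\|A'-I\|_F=\sqrt{rs(s-1)}\ge\sqrt r\,(s-1)\ge(2K+1)\sqrt n .$$

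So a correct algorithm reads more than $n^2/(16s)\ge n^{3/2}r^{1/2}/(32K+48)$ entries. ∎
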